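# Lossless Inversion of Generative Models for Amortized Inference at Polynomial Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference networks are often made sparse by deleting the inputs that d-separation shows to be redundant. This costs nothing when capacity is unlimited. We determine which inputs can be deleted when the model and the inference network are polynomial-size circuits. The graph is fixed, its variables are bit vectors, and every latent has an observed descendant. For each sampling order, a graph search returns an inverse that loses nothing against the fully connected one under the inference compilation objective. If public-key encryption exists, none of its edges can be removed. Under the same assumption, we characterize the inverses that are never worse than a mean-field encoder, a test that minimally faithful inverses can fail. On a state-space chain of length $n$, the sparsest inverse passing this test has exactly $(n^2+3n-2)/2$ edges. This is the number used by the forward mode of the NaMI algorithm of Webb et al., although $O(n\log n)$ edges suffice for faithfulness. A cryptographic assumption is unavoidable: any non-negligible loss caused by NaMI's pruning yields a key agreement protocol secure on infinitely many lengths.

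## 1 Introduction

Amortized inference trains a network $q(\mathbf z\mid\mathbf x)$ to approximate the posterior of a generative model $p(\mathbf x,\mathbf z)$. When the model is a Bayesian network (BN), the designer must decide which variables each factor of $q$ may read. These choices form a second graph, the *inverse*. Early inverses were heuristic (Stuhlmüller et al., 2013; Paige & Wood, 2016) or fully connected (Le et al., 2017).

Webb et al. (2018) gave a principled construction, NaMI. Its output is *faithful*, meaning that it asserts no independence missing from the model. It is also *minimal*, meaning that deleting any edge destroys faithfulness. Van Oostrum et al. (2022) later gave necessary and sufficient conditions for an inverse to represent every posterior. Both works characterize what factors of unlimited capacity can represent. For finite capacity, Webb et al. argue that minimality helps, because a redundant input acts as noise. This suggests improving NaMI by searching for still sparser faithful inverses.

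However, a redundant input can be computationally essential. Take the chain $z_1\to z_2\to z_3$, where each $z_t$ has an observed child $x_t$. Draw a key pair $(pk,sk)$ and a random message $m$, leave $x_2$ empty, and set

$$z_1=(pk,sk),\quad z_2=pk,\quad z_3=(pk,m),\quad x_1=sk,\quad x_3=(pk,\mathrm{Enc}_{pk}(m)).$$

A mean-field encoder recovers every latent from $\mathbf x$. NaMI's reverse mode uses the factor $q(z_3\mid z_2,x_3)$, as does the posterior factorization of Krishnan et al. (2017). That factor has all the information it needs, but must break the encryption to use it.

In this paper, we determine where this can happen in an arbitrary structure. The answer is a variant of the Bayes-ball search (Shachter, 1998) in which a conditioned node never blocks a move to its parents.

It is known that bounded predictors do not obey the rules of Shannon information (Xu et al., 2020). Under cryptographic assumptions, encoders may have to be much larger than decoders (Pareek & Risteski, 2021), and factorization order matters (Finzi et al., 2026). Those obstacles also affect fully connected networks. Closer to our question, Haitner et al. (2020) derive key agreement from computational correlation in two-party protocols, and Karchmer (2024) derives it from computational advantages of multimodal learning. To our knowledge, no earlier work identifies the edges that an efficient inference network needs.

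Our contributions are:

i) an algorithm for an inverse that loses nothing at polynomial capacity and, assuming public-key encryption, is the unique smallest such inverse for its order;

ii) under the same assumption, an exact test for whether an inverse is as good as mean-field, which gives edge lower bounds over all orders; and

iii) converses showing that a loss in NaMI's reverse mode (with observed leaves) requires public-key encryption, and a loss in its forward mode requires key agreement, both in an infinitely-often sense.

## 2 Method

### 2.1 General idea

Fix a BN structure $\mathcal G$ with latent nodes $Z$ and observed nodes $X$. **Throughout, every latent has an observed descendant.** We write $y_A$ for the values of a set of nodes $A$, so that $\mathbf z=y_Z$ and $\mathbf x=y_X$.

Nodes are vector-valued, as in the macro-level graphs that Webb et al. suggest for deep generative models. The graph stays fixed while a size parameter $\lambda$ grows. The terms *polynomial*, *negligible* and $o(1)$ refer to $\lambda$. Logarithms and the entropy $\mathbb H$ are in base 2.

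**Definition 1.** In an *efficient model*, each node is a bit string computed from its parents and fresh random bits by a polynomial-size circuit. An *inverse* $\mathcal H$ assigns parents $\mathrm{Pa}_{\mathcal H}(v)$ to each latent $v$, without cycles. An *efficient network* on $\mathcal H$ has the form

$$q(\mathbf z\mid\mathbf x)=\prod_{v\in Z}q_v(y_v\mid y_{\mathrm{Pa}_{\mathcal H}(v)}).$$

Each factor is autoregressive in a bit order of its choice. A polynomial-size circuit outputs the conditional probability of each bit as a binary fraction in $(0,1)$.

The loss of a factor is $\mathcal L(q_v)=\mathbb E_p[-\log q_v]$. The sum of these losses is the inference compilation objective, and its excess over the optimum is

$$\mathrm{err}(q)=\sum_v\mathcal L(q_v)-\mathbb H(\mathbf z\mid\mathbf x)=\mathbb E_{\mathbf x}\,\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big).$$

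For a sampling order $\pi$, let $S_v$ consist of $X$ and the latents before $v$. The *fully connected* inverse $\mathcal F_\pi$ gives $v$ the parents $S_v$. The *mean-field* inverse gives every latent the parents $X$.

**Definition 2.** $\mathcal H$ *matches* $\mathcal H'$ if the following holds for every efficient model, latent $v$ and constant $c$. For each efficient factor $q'_v$ on $\mathcal H'$, some efficient factor $q_v$ on $\mathcal H$ has $\mathcal L(q_v)\le\mathcal L(q_v')+\lambda^{-c}$ for all large $\lambda$. An inverse $\mathcal H\subseteq\mathcal F_\pi$ is *lossless* if it matches $\mathcal F_\pi$.

We use two cryptographic notions, in which all parties and attackers are polynomial-size circuits.

- In *public-key encryption*, decryption fails with negligible probability, and encryptions of 0 and 1 are indistinguishable given the public key. Strings are encrypted bit by bit. Such schemes follow from standard assumptions (e.g. Regev, 2009).
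- In *key agreement*, two parties output the same bit except with negligible probability, and that bit is indistinguishable from uniform given their messages.

A scheme is *infinitely-often* secure if its guarantees hold along a fixed infinite set of values of $\lambda$.

### 2.2 Obtaining the smallest lossless inverse

**Definition 3.** For a latent $v$ and a set $P\not\ni v$, the *reach* $R(v,P)$ is the smallest set that contains $v$, the parents in $\mathcal G$ of all its members, and the children in $\mathcal G$ of all its members outside $P$.

We keep the conditioned nodes that lie in $R(v,S_v)$. Consider $v=z_3$ in the chain of §1, with the order $z_1,z_2,z_3$.

**Step 0.** The search starts at $z_3$. All other nodes are conditioned.

**Step 1.** It adds the parent $z_2$ and the child $x_3$. These are the parents chosen by NaMI.

**Step 2.** Since $z_2$ is conditioned, its child $x_2$ is skipped. Its parent $z_1$ is added.

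**Step 3.** Since $z_1$ is conditioned, $x_1$ is skipped. The resulting factor is $q(z_3\mid z_1,z_2,x_3)$.

```
Algorithm 1: Lossless inversion
Input: structure G, observed nodes X, sampling order π
for each latent v:
    S ← X ∪ {latents before v};  R ← {v}
    while R has an unprocessed node u:
        add the parents of u to R
        if u ∉ S, add the children of u to R
    Pa(v) ← R ∩ S
return the inverse H*π with these parent sets
```

The cost is one linear-time search per latent. Proofs of the results in this section are in Appendix A.

**Theorem 1.** *Let $\pi$ be any sampling order.*

*(a) $\mathcal H^*_\pi$ is lossless. Each factor on $\mathcal F_\pi$ can be converted with no increase in loss, by adding at most one copy of the model to each of its circuits.*

*(b) Assume public-key encryption with secret keys of length $k(\lambda)$, and let $\mathcal H\subseteq\mathcal F_\pi$ omit an edge of $\mathcal H^*_\pi$. For every polynomial $b$, there is an efficient model in which some efficient network on $\mathcal F_\pi$ has error at most $k+o(1)$, while every efficient network on $\mathcal H$ has error at least $b-o(1)$.*

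Here $b$ may be arbitrarily larger than $k$. Under the assumption, the lossless inverses for $\pi$ are therefore exactly those that contain $\mathcal H^*_\pi$.

### 2.3 Comparing with the mean-field inverse

To obtain bounds over all orders, we ask only that an inverse do as well as mean-field. Every lossless inverse does so. The relevant condition is

$$X\cap R\big(v,\mathrm{Pa}_{\mathcal H}(v)\big)\subseteq\mathrm{Pa}_{\mathcal H}(v)\qquad\text{for every latent }v.\tag{1}$$

**Theorem 2.** *(a) An inverse satisfying (1) matches the mean-field inverse.*

*(b) Assume public-key encryption. For every polynomial $b\ge\lambda$, there is a single efficient model on $\mathcal G$ with two properties. Some efficient mean-field network has error $o(1)$. On every inverse violating (1), every efficient network has error at least $b-o(1)$ and expected total variation distance $1-o(1)$ from the posterior.*

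The bound in (b) applies however the network is trained, including by maximizing the ELBO.

### 2.4 Consequences for NaMI

Delete $S_v$ from the moral graph of $\mathcal G$, and let $C_v$ be the component containing $v$. Let $N_v\subseteq S_v$ be the set of moral neighbours of $C_v$. Eliminating the latents in the reverse of $\pi$ gives $v$ the parents $N_v$ (Rose et al., 1976). This inverse is faithful for every $\pi$.

NaMI returns this inverse for a particular order. Forward-NaMI samples latent children before their parents, and reverse-NaMI samples latent parents first.

**Proposition 1.** *The output of NaMI is contained in $\mathcal H^*_\pi$. If the observed nodes are leaves, then:*

*(a) in forward mode, the two are equal whenever any two parents of a node are adjacent in $\mathcal G$;*

*(b) in reverse mode, the parents of $v$ in $\mathcal H^*_\pi$ are $N_v$ together with all ancestors of the latents in $N_v$.*

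The next result shows that a loss for NaMI cannot be established without establishing cryptography.

**Theorem 3.** *(a) Let the observed nodes be leaves. An output of reverse-NaMI fails to be lossless if and only if it differs from $\mathcal H^*_\pi$ and infinitely-often public-key encryption exists.*

*(b) Forward-NaMI fails to be lossless on some structure if and only if constant-round infinitely-often key agreement exists.*

## 3 Examples

Edge counts include edges from observed nodes unless stated otherwise. The first two examples use the following bound.

**Proposition 2.** *Let $\mathcal G$ be a tree directed away from its root, with $X$ its set of leaves. Suppose that every latent with a latent child has at least two children. Under (1), each latent $v$ has at least $\mathrm{depth}(v)+\#\mathrm{children}(v)$ parents in $\mathcal H$, where the root has depth zero.*

*Proof.* From each child of $v$, choose a directed path to a leaf. From each proper ancestor of $v$, choose a directed path to a leaf whose first step leads away from $v$. These paths are vertex-disjoint and start in $R(v,\mathrm{Pa}_{\mathcal H}(v))$. If one avoided $\mathrm{Pa}_{\mathcal H}(v)$, its leaf would violate (1). ∎

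### 3.1 State-space chains

Consider $z_1\to\cdots\to z_n$ with observations $z_t\to x_t$. Forward-NaMI produces $\prod_t q(z_t\mid z_{t+1},x_{1:t})$, omitting $z_{n+1}$. This has $(n^2+3n-2)/2$ edges and is lossless by Proposition 1(a).

Faithfulness alone permits a large saving. Sample the middle latent first and recurse on both halves. Each latent then needs at most two latents and the observations in its interval, for $O(n\log n)$ edges in total.

At polynomial capacity the saving disappears. Proposition 2 requires

$$\tfrac12n(n-1)+(2n-1)=\tfrac12(n^2+3n-2)$$

edges, and Theorem 2 gives the following.

**Corollary 1.** *Assume public-key encryption. For every $n$ and polynomial $b\ge\lambda$, there is an efficient model on the chain in which efficient mean-field and forward-NaMI networks attain error $o(1)$. In that model, every efficient network with fewer edges than forward-NaMI, in any sampling order, has error at least $b-o(1)$.*

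Reverse-NaMI uses the same number of edges, but violates (1) when $n\ge3$.

### 3.2 Binary trees

Consider a tree with $n$ latents, each having two children, and with observed leaves. This class includes the tree structures used in the experiments of Webb et al. Let $D$ be the sum of the depths of the latents. The depths of the leaves then sum to $D+2n$.

Proposition 2 shows that (1) requires at least $D+2n$ edges. With parents sampled first, Algorithm 1 gives each latent its ancestors and the leaves below it, for $2D+2n$ edges. Assuming public-key encryption, this inverse is within a factor of two of the sparsest one that matches mean-field. Reverse-NaMI keeps only the nearest ancestor, and violates (1) as soon as a latent has depth two.

### 3.3 Skip connections

A quadratic lower bound can hold even when edges from observations are free. Take $z_1\to\cdots\to z_{2r}\to x$ and add $z_i\to z_{2r+1-i}$ for $i<r$.

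In the list $x,z_{2r},z_1,z_{2r-1},z_2,\ldots$, moral neighbours are at most two places apart. Sampling in this order gives a faithful inverse with at most two parents per latent.

For $i\le r$, however, the reach of $z_i$ always contains its child $z_{2r+1-i}$, and hence all of $z_1,\ldots,z_r$. So $\mathcal H^*_\pi$ joins every pair of these latents, whatever $\pi$ is. Assuming public-key encryption, every lossless inverse has at least $\binom r2$ edges between latents.

## 4 Discussion

Assuming public-key encryption, we have found the exact limit on pruning an inference network from the graph alone at polynomial capacity. An input can be dropped when the factor can simulate a substitute by running the model forwards. Conditional independence is not enough. On chains, forward-NaMI already attains the limit, while reverse-NaMI needs the additional edges of Proposition 1(b).

The lower bounds are worst-case statements about representation. They do not conflict with the faithfulness theorem of Webb et al., or with their finding that minimal inverses train faster on Gaussian models. They count dependencies, many of which may share weights. Our positive results concern the inference compilation objective, and we have not proved an analogue for the ELBO. We also leave open which further edges can be removed when the fully connected network is promised to have negligible error.

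## A Theory

### A.1 Simulating inputs outside the reach

**Lemma 1.** *Let $v\notin P\cup Q$ and $Q\cap R(v,P)\subseteq P$. Any factor for $v$ with inputs $Q$ can be replaced by one with inputs $P$ and no greater loss, by adding at most one copy of the model to each circuit.*

*Proof.* Put $U=R(v,P)$, and let $\rho$ be the random bits of the nodes outside $U$. Since $U$ is closed under taking parents, $\rho$ is independent of $y_U$. Every edge leaving $U$ starts in $P$. Hence $y_{Q\setminus U}=\Phi(y_{P\cap U},\rho)$, where $\Phi$ runs part of the model. Therefore

$$\mathcal L(q_v)=\mathbb E_\rho\,\mathbb E_{y_U}\big[-\log q_v\big(y_v\mid y_{Q\cap U},\Phi(y_{P\cap U},\rho)\big)\big].$$

Fix a value of $\rho$ at which the inner expectation is at most its average. The resulting factor reads only $y_P$. ∎

### A.2 Hiding a key inside the reach

We call the substrings that make up a node's value its *registers*.

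**Lemma 2.** *Assume public-key encryption. Let $w\in R(v,P)\setminus P$ with $w\ne v$, and let $b$ be a polynomial. There is an efficient model with registers labelled public or secret such that:*

1. *Nodes in $P$ have only public registers, and every public register is copied to an observed node.*
2. *A polynomial-size circuit recovers all registers from $(\mathbf x,y_w)$, except with negligible probability.*
3. *Node $w$ has one secret register. Either it is a secret key, or it is a uniform string and there are no public registers.*
4. *Every efficient factor for $v$ with inputs $P$ has loss at least $b-o(1)$, and $\mathbb E\,q_v(y_v\mid y_P)\le2^{-b}+o(1)$.*

*Proof.* By the definition of reach, there is a walk from $v$ to $w$ in which each step goes *up* to a parent, or goes *down* to a child from a node outside $P$. Take a shortest such walk. If it starts upwards, prepend a step down to any child of $v$ and a step back up to $v$. Such a child exists because $v$ has an observed descendant.

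Split the walk into maximal runs of down steps and of up steps:

$$v=t_0\searrow u_1\nearrow t_1\searrow u_2\nearrow\cdots\searrow u_j\nearrow t_j\searrow w.$$

Here $j\ge0$, and the last run may be empty when $j\ge1$. Define the following registers.

- Node $v$ draws a uniform $b$-bit string $s_0$. For $i\ge1$, node $t_i$ draws an independent key pair $(pk_i,s_i)$.
- For $i<j$, the secret $s_i$ is copied along the run from $t_i$ towards $u_{i+1}$, stopping one node short of $u_{i+1}$. The last secret $s_j$ is copied all the way to $w$.
- The public key $pk_i$ is copied from $t_i$ to $u_i$ along the reversed upward run, which is a directed path.
- Node $u_i$ reads $s_{i-1}$ and $pk_i$ from its parents and computes $c_i=\mathrm{Enc}_{pk_i}(s_{i-1})$. The pair $(pk_i,c_i)$ is copied along a directed path, possibly of length zero, to an observed node.

A node used several times has a separate register for each use, and unused nodes are empty. Every node is computed from its parents and fresh randomness, so this is an efficient model on $\mathcal G$. The copies of the $s_i$ are secret, and all other registers are public.

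Secrets are stored only at $w$ and at positions from which the walk steps down. These lie outside $P$, which proves (1). Decrypting $c_j,\ldots,c_1$ in turn, starting from $s_j$, proves (2). A shortest walk repeats no node, and the prepended steps add no secret except $s_0$ at $v$. So the only secret at $w$ is $s_j$, which proves (3), and the only secret at $v$ is $s_0$.

For (4), consider the tuple consisting of $s_0$ and all public registers. It determines $(y_v,y_P)$. Replace $c_j,c_{j-1},\ldots,c_1$, in that order, by encryptions of zeros. When $c_i$ is replaced, the tuple no longer contains $s_i$ or an encryption of it. The rest of the tuple can then be generated from $pk_i$ alone, so the replacement is indistinguishable.

In the final distribution, $s_0$ is uniform and independent of all public registers. There, every normalized factor has loss at least $b$ by Gibbs' inequality, and has $\mathbb E\,q_v\le2^{-b}$. For an efficient factor, both $q_v$ and $-\log q_v$ are polynomially bounded and can be computed to within $2^{-\lambda}$ in polynomial size. Their expectations thus differ negligibly between the two distributions. ∎

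If a circuit recovers a register except with negligible probability, assigning probability $1-2^{-\lambda}$ to each recovered bit predicts that register with loss $o(1)$. Its entropy given the circuit's inputs is then also $o(1)$.

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $P=S_v\cap R(v,S_v)$. The sets $P$ and $S_v$ agree on every node that the search visits, so $R(v,P)=R(v,S_v)$. Lemma 1 with $Q=S_v$ gives (a).

For (b), let $w\to v$ be an omitted edge. Apply Lemma 2 with $P=S_v\setminus\{w\}$. This is allowed because shrinking the second argument can only enlarge the reach. For any network on a subgraph of $\mathcal F_\pi$, the chain rule gives

$$\mathrm{err}(q)=\sum_{u\in Z}\big[\mathcal L(q_u)-\mathbb H(y_u\mid y_{S_u})\big],$$

and every term is nonnegative. On $\mathcal H$, the term for $v$ is at least $b-o(1)$, by parts (2) and (4) of the lemma.

On $\mathcal F_\pi$, the latents before $v$ other than $w$ copy their registers from $\mathbf x$. The latents from $v$ onwards recover theirs from $(\mathbf x,y_w)$. If $w$ is latent, it copies its public registers and predicts its secret uniformly. By part (3), its term is at most $k+o(1)$. All other terms are $o(1)$. ∎

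*Proof of Theorem 2.* Part (a) is Lemma 1 with $Q=X$.

For (b), take the model of Lemma 2 for each of the finitely many triples $(v,P,w)$ with $w\in(X\cap R(v,P))\setminus P$. Run these models independently and concatenate their registers at each node. All registers are recoverable from $\mathbf x$. So $\mathbb H(\mathbf z\mid\mathbf x)=o(1)$, and a mean-field network has error $o(1)$.

If $\mathcal H$ violates (1), one of the triples has the form $(v,\mathrm{Pa}_{\mathcal H}(v),w)$. The proof of Lemma 2(4) still applies, because a distinguisher can sample the other models itself. This gives error at least $b-o(1)$.

It also gives $\mathbb E_p\,q(\mathbf z\mid\mathbf x)\le\mathbb E_p\,q_v=o(1)$. On average, the value recovered from $\mathbf x$ thus has mass $1-o(1)$ under the posterior and $o(1)$ under $q$. This is the total variation bound. ∎

### A.4 Proof of Proposition 1

If a member of $R(v,S_v)$ lies outside $S_v$, then its parents, children and co-parents are also members. Hence $C_v\cup N_v\subseteq R(v,S_v)$, which proves the containment. Conversely, $C_v\cup N_v$ contains the parents and children of $C_v$. It remains to examine the parents of nodes in $N_v$.

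In case (a), a parent of a node in $C_v$ is latent and is sampled later than that node, so it lies in $C_v$. Moralization adds no edges, so each $u\in N_v$ is a child of some $c\in C_v$. The other parents of $u$ are adjacent to $c$, and so lie in $C_v\cup N_v$. Thus $R(v,S_v)=C_v\cup N_v$.

In case (b), an observed $u\in N_v$ is a leaf, so it has a parent in $C_v$. All its parents therefore lie in $C_v\cup N_v$. The ancestors of a latent $u\in N_v$ are sampled before $u$, so they lie in $S_v$. The search adds them and does not descend from them. ∎

### A.5 Proof of Theorem 3

**From cryptography to a loss.** For (a), an output equal to $\mathcal H^*_\pi$ is lossless. Any other output omits an edge of $\mathcal H^*_\pi$, and the proof of Theorem 1(b) applies along the set of secure lengths.

For (b), take a key agreement protocol in which Bob speaks first. Use the latent chain

$$A\to V\to E\to B\to T_1\to\cdots\to T_r.$$

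Nodes $A$ and $B$ hold the random bits of Alice and Bob, $V$ is a uniform bit, and $E$ is empty. Node $T_i$ holds the first $i$ messages and has the speaker of message $i$ as a parent. One observed node, with parents $A,V,T_r$, holds $V$ XORed with Alice's key.

Forward-NaMI must eliminate $A$ and then $V$. So $C_V=\{A,V\}$ and $B\in S_V\setminus N_V$. A factor reading $S_V$ recovers $V$ and has loss $o(1)$. A factor reading $N_V$ sees only the transcript and the masked bit, and has loss at least $1-o(1)$ along the secure lengths.

**From a loss to cryptography.** We turn a prediction gap into a pseudoentropy gap and then apply one-way key agreement. This follows ideas of Holenstein & Renner (2005) and Berman et al. (2018). Sutter et al. (2013) used polar codes for one-way key agreement. We need two published results.

- **Polar codes** (Mondelli et al., 2016, Theorems 1–2 and Eq. (34)). There is an absolute constant $c_0$ with the following property. Every binary-input memoryless symmetric channel of capacity $I$ has, at each power-of-two length $N$, a polar code of rate at least $I-c_0N^{-1/5}$ with block error at most $1/4$ under successive cancellation decoding.
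- **Leftover hashing** (Dodis et al., 2008). Suppose that, outside an event of probability $\varepsilon$, a string $M$ can be guessed from $W$ with probability at most $\gamma$. For an independent uniform $r$, the bit $\langle r,M\rangle \bmod 2$ is within statistical distance $O(\varepsilon+\sqrt\gamma)$ of uniform given $(W,r)$.

We also need a case of the theorem of Vadhan & Zheng (2012), which we prove in the form used here.

**Lemma 3.** *Let $a$ be a bit, $T$ a string of polynomial length, and $\delta$ inverse polynomial. Suppose that every polynomial-size predictor of $a$ from $T$ has loss at least $h+\delta$ for all large $\lambda\in\Lambda$. Then, for every polynomial $s$ and all large $\lambda\in\Lambda$, there is a bit $\tilde a$ with $\mathbb H(\tilde a\mid T)\ge h+\delta/2$ such that circuits of size $s$ distinguish $(T,a)$ from $(T,\tilde a)$ with advantage at most $1/s$.*

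*Proof.* Let $d$ range over the functions $D(T,1)-D(T,0)$, where $D$ is a circuit of size at most $s$. Put $F=\sum_d\theta_dd$, and choose $\theta$ to minimize

$$\mathbb E[\ln(1+e^F)-aF]+\|\theta\|_1/s.$$

The first term is the loss in nats of the predictor $\sigma(F)$, where $\sigma$ is the logistic function. Comparison with $\theta=0$ gives $\|\theta\|_1\le s$. The optimality conditions give

$$|\mathbb E[(a-\sigma(F))d]|\le1/s,\qquad \mathbb E[(a-\sigma(F))F]=\|\theta\|_1/s\ge0.$$

Draw $\tilde a\sim\mathrm{Bernoulli}(\sigma(F))$. The first condition is the required indistinguishability. The conditional entropy of $\tilde a$ is $\mathbb E[\ln(1+e^F)-\sigma(F)F]$ nats. By the second condition, this is at least the loss of $\sigma(F)$.

Sample $J$ terms of $F$ with probabilities proportional to $|\theta_d|$, and rescale to obtain an unbiased estimate $F'$. Some outcome has $\mathbb E|F-F'|\le s/\sqrt J$. The loss in nats is 1-Lipschitz in $F$. Taking $J=O(s^2/\delta^2)$ and rounding gives a polynomial-size predictor whose loss is within $\delta/2$ bits of that of $\sigma(F)$. The hypothesis now gives the entropy bound. ∎

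Suppose that an output of NaMI is not lossless, as witnessed by a model, a factor $q'_v$ and a constant $c$.

*Step 1: isolate one bit.* For every $d$, there are infinitely many $\lambda$ at which no factor of size $\lambda^d$ with inputs $N_v$ comes within $\lambda^{-c}$ of $q_v'$. Choose an increasing sequence of such values, one for each $d$, and call it $\Lambda$.

Let $\ell$ be the length of $y_v$, and put $\delta=\lambda^{-c}/(2\ell)$. The loss is a sum over bits. So for each $\lambda\in\Lambda$, there is a bit $a$ of $y_v$ on which no circuit of size $\lambda^d/\ell$ comes within $2\delta$ of $q'_v$. Such a circuit reads $T$, which consists of $y_{N_v}$ and the bits of $y_v$ preceding $a$.

Let $\beta_0$ be the probability that $q'_v$ assigns to $a=1$. Take a power of two $\eta\in(\delta/4,\delta/2]$, and round $(1-\eta)\beta_0$ up to a multiple $\beta$ of $\eta$. Both outcomes keep at least a fraction $1-\eta$ of their predicted probability, so the loss grows by at most $2\eta\le\delta$.

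Put $h=\mathbb H(a\mid\beta)$, which is at most the loss of $\beta$. The hypothesis of Lemma 3 now holds. The constant predictor $1/2$ shows that $h+\delta\le1$.

*Step 2: run the model as a protocol.* Alice generates $C_v$ and its children, and Bob generates all other nodes. They work in topological order and announce the nodes in $N_v$.

Alice's nodes and their parents lie in $C_v\cup N_v$, and none of Bob's nodes has a parent in $C_v$. So both parties always have the values they need. Alice finally announces the bits preceding $a$. The transcript is $T$, Alice knows $a$, and Bob can compute $\beta$ because he knows $y_{S_v}$. The number of rounds is bounded in terms of $\mathcal G$.

In reverse mode, every latent child of a node in $C_v$ also lies in $C_v$. If the observed nodes are leaves, none of Bob's nodes then depends on Alice's. The protocol reduces to one message from Bob followed by one from Alice.

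*Step 3: transmit a bit.* The channel $u\mapsto(u\oplus a,\beta)$ is symmetric and has capacity $1-h$. Let $N$ be the least power of two above $\max\{\lambda/\delta^2,(8c_0/\delta)^5\}$. Choose a polar code with $K\ge N(1-h-\delta/8)$ message bits. The channel has polynomially many outputs, and its probabilities are binary fractions of polynomial length. The decoder can therefore be implemented exactly in polynomial size.

The parties run $N$ independent copies of Step 2 in parallel. To transmit a bit $\mu$, Alice draws uniform $M,r\in\{0,1\}^K$ and appends to her last message

$$Y=\mathrm{code}(M)\oplus(a_1,\ldots,a_N),\qquad r,\qquad \langle r,M\rangle\oplus\mu.$$

Bob recovers $M$, and hence $\mu$, with probability at least $3/4$.

*Step 4: prove secrecy.* Fix a polynomial-size attacker and a sufficiently large polynomial $s$. Replace the pairs $(T_i,a_i)$, one at a time, by independent pairs $(T_i,\tilde a_i)$ from Lemma 3. In each replacement, the other pairs and all remaining randomness can be hard-wired into the distinguisher. The attacker's acceptance probability thus changes by at most $N/s$ in total.

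The variables $\xi_i=-\log p(\tilde a_i\mid T_i)$ are independent and nonnegative, with mean at least $h+\delta/2$. Their second moments are at most 3, because $t\log^2t<3/2$ on $(0,1]$. A Chernoff bound using $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives

$$\Pr\Big[\sum_i\xi_i<N(h+\delta/4)\Big]\le e^{-N\delta^2/96}\le e^{-\lambda/96}.$$

Outside this event, each pair $(M,Y)$ has probability at most $2^{-K-N(h+\delta/4)}$ given $T_1,\ldots,T_N$. Summing over the $2^N$ values of $Y$ bounds the probability of guessing $M$ by

$$2^{N-K-N(h+\delta/4)}\le2^{-N\delta/8}.$$

By leftover hashing, the mask $\langle r,M\rangle$ is negligibly far from uniform given $(T_1,\ldots,T_N,Y,r)$. The attacker's advantage in the real protocol is therefore at most $2N/s$ plus a negligible term. Since $s$ can be any large polynomial, the advantage is negligible on $\Lambda$.

Finally, run $\lambda$ independent transmissions of $\mu$ in parallel and take a majority. The decoding error becomes negligible, and a hybrid argument preserves secrecy. Transmitting a uniform bit gives constant-round key agreement on $\Lambda$, which completes (b). In the two-message case, Bob's message is a public key, his random bits are the secret key, and Alice's message is a ciphertext. This completes (a). ∎
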